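\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EW}{\mathcal{E}_W}
\newcommand{\Mn}{\mathfrak{M}_n}

\title{Distributional Regression for Exponentially Many Mixed-Type Responses with Few Shared Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a response has many continuous and binary coordinates, a fitted distribution can have a small energy distance and the wrong dependence. We study estimation of the joint conditional law in per-coordinate Wasserstein distance. We use the compositional threshold-margin model of Hwang, Tan and Zhu, with smoothness at least one and Gaussian or Student-$t$ noise. The numbers $p$ of covariates and $\kappa\ge3$ of shared noise variables are fixed, and every other noise variable affects a bounded number of responses through an unknown graph. With $d$ responses and $n$ observations, a minimum-distance estimator based on exhaustive search is uniformly consistent whenever $\log d=o(n)$. For response blocks of comparable size and model constants that are not too small, we prove two converses. First, the condition $\log d=o(n)$ is necessary. Second, suppose that the noise is Gaussian and $s=p+\kappa>2+1/\alpha$, where $\alpha$ is the smallest ratio of smoothness to intrinsic dimension. Then the minimax rate is $n^{-1/s}$, up to a factor $\sqrt{\log n}$, throughout $n^{b}\le\log d\le n^{1-2/s}$ for any fixed $b>0$. The lower bound holds even when every response is generated by an infinitely smooth function of three variables. In this regime the exponent does not involve the response or noise dimension, and additional smoothness or compositional structure does not improve it.
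\end{abstract}

\section{Introduction}

The reason to model a multivariate response jointly is to learn how its coordinates vary together. Generative methods do this by fitting a map from covariates and auxiliary noise to responses. In many applications the response has far more coordinates than there are observations, and some coordinates are continuous while others are binary. We ask whether the joint conditional law can still be learned in that situation, and at what rate.

Engression \citep{shen} fits a generator with the energy score. Its convergence has been studied by \citet{huang}, \citet{chenguo} and \citet{chai}. Minimax rates for distributional regression have been obtained under energy-type losses by \citet{kunkel} and under Wasserstein loss by \citet{park}. Our starting point is the mixed engression of \citet{hwang}. They treat continuous and thresholded binary responses, permit heavy tails, and prove consistency in a bounded energy distance when the response dimension $d$ and noise dimension $k$ grow as small powers of $n$. They also show that, as $d$ grows, continuous variation can hide missing binary variation from this distance.

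Dependence can be hidden in the same way. Kernel distances are known to lose sensitivity in high dimensions \citep{ramdas}. Proposition~\ref{prop:fail} gives an example with $d/n\to\infty$ in which the augmented loss of mixed engression rejects the true law, from a list of three, in favor of a law with the wrong dependence. We therefore use the per-coordinate Wasserstein distance, which is small only if fitted and true responses can be coupled to be close in most coordinates. For binary vectors this is Ornstein's $\bar d$-distance, in which certain stationary processes can be learned \citep{ornstein}. Our responses have no stationarity and no known ordering.

We add one condition to the model of \citet{hwang}, taken with smoothness at least one. A fixed number $\kappa$ of noise variables may affect all responses, and each remaining noise variable affects at most $\Delta$ of them. This is a nonlinear counterpart of the approximate factor model \citep{chamberlain}, for which \citet{fan} estimate covariance matrices with $d$ much larger than $n$. For whole distributions, the closest results we know are of three kinds. \citet{schreuder} obtain the Wasserstein rate $n^{-1/k}$ for a generator with $k$ noise inputs, whereas here $k$ can be proportional to $d$. \citet{chenxu} analyze diffusion models under a linear factor structure. \citet{cui} obtain bounds that are logarithmic in $d$ for the marginals of locally structured graphical models. We estimate the full joint law, with an unknown graph, nonlinear factors and no assumption that a density exists.

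Fix $p$, $\kappa\ge3$ and $\Delta$, and put $s=p+\kappa$. Our main conclusions, collected in Corollary~\ref{cor:main}, are as follows. The lower bounds require blocks of comparable size and model constants that are not too small (Assumption~\ref{as:rich}).
\begin{enumerate}
\item Under Gaussian noise, or Student-$t_\nu$ noise with any $\nu>0$, uniform consistency is possible if and only if $\log d=o(n)$.
\item Suppose the noise is Gaussian and $s>2+1/\alpha$, with $\alpha$ the smoothness index in \eqref{eq:alpha}. If $d$ grows faster than every power of $n$ and $\log d\le n^{1-2/s}$, the minimax rate is $n^{-1/s+o(1)}$. Once $\log d$ exceeds a power of $n$, the upper and lower bounds differ by at most a factor of order $\sqrt{\log n}$.
\end{enumerate}
For fixed $d$ the same Gaussian model admits the rate $n^{-\alpha/(2\alpha+1)}$ up to logarithms, which is nearly parametric for very smooth functions. The second conclusion therefore identifies a curse of dimensionality that is created by the number of responses. Jointly, the responses can encode an arbitrary binary function on a grid in all $s$ shared inputs, although no single response reads more than three variables.

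The estimator follows the minimum-distance principle of \citet{yatracos}, with critics tailored to the generator class as in \citet{bai}. Its analysis treats the two kinds of noise separately. The local noise concentrates at scale $(nd)^{-1/2}$, which pays for a class whose description length is proportional to $d$. The shared noise is controlled for all critics at once by the multiscale argument of \citet{dudley}. The lower bound combines the decoding of Reed--Muller codes \citep{reed}, cube constructions and conditional disclosure from private information retrieval \citep{chor,gertner}, and the masking of intermediate values used in randomized encodings \citep{applebaum}. We realize these devices by smooth structural functions, with thresholded responses acting as switches.

\subsection{Notation}

We write $[M]=\{1,\dots,M\}$ and use $\|\cdot\|_\infty$ for the maximum norm. For a law $P$, we abbreviate $\int\phi\,dP$ to $P\phi$. A generator $g(x,\xi)$ with uniform auxiliary noise $\xi$ induces the law $P_{g\mid x}$, and $P_{Y\mid x}$ is the true conditional law. A variable $A$ is sub-Gaussian with variance proxy $v$ if $\E e^{\lambda(A-\E A)}\le e^{\lambda^2v/2}$ for all $\lambda$. The constants $c,C$, and those implicit in $\lesssim$, never depend on $n$, $d$, $k$ or $\Delta$.

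\section{Preliminaries}

\subsection{Per-Coordinate Wasserstein Distance}

Let $\mathcal Y=\R^{d_c}\times[0,1]^{d_b}$ with $d=d_c+d_b\ge2$, and equip it with the metric
\[
\mathsf c(y,y')=\frac1d\sum_{j=1}^d\min\{|y_j-y_j'|,1\}.
\]
Lipschitz constants of functions on $\mathcal Y$ always refer to $\mathsf c$.

\begin{definition}[Wasserstein error]
For laws $P,Q$ on $\mathcal Y$, let $W(P,Q)$ be the infimum of $\E\,\mathsf c(Y,Y')$ over couplings of $Y\sim P$ and $Y'\sim Q$. The Wasserstein error of $g$ is $\EW(g)=\E_XW(P_{g\mid X},P_{Y\mid X})$.
\end{definition}

No moments are needed, since $W\le1$. By Kantorovich duality \citep[Theorem 5.10]{villani}, $W(P,Q)$ is the maximum of $P\phi-Q\phi$ over 1-Lipschitz functions $\phi:\mathcal Y\to[0,1]$. We call a maximizer a potential. The distance thus controls, for example, the average disagreement between binary responses along every bounded-degree graph simultaneously.

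Thresholding the soft binary outputs of a generator at $1/2$ at most doubles $\EW$, because $|\mathbf 1\{u\ge1/2\}-y|\le2|u-y|$ for $y\in\{0,1\}$.

\subsection{Mixed Engression and Dependence}

Let $\rho(t)=t/(1+t)$ and fix $\omega\in[0,1)$. The augmented discrepancy of \citet{hwang} is
\[
\Phi(y,z)=(1-\omega)\rho\Big(\frac{\|y^c-z^c\|_2^2}{d_c}+\frac{\|y^b-z^b\|_2^2}{d_b}\Big)+\omega\rho\Big(\frac{\|y^b-z^b\|_2^2}{d_b}\Big).
\]
With exact expectations over the auxiliary noise, their criterion is the sample average of $\E_\xi\Phi(g(X_i,\xi),Y_i)-\frac12\E_{\xi,\xi'}\Phi(g(X_i,\xi),g(X_i,\xi'))$.

\begin{proposition}[Failure to recover dependence]\label{prop:fail}
Let $d_c=d_b$ be even, and let $n\to\infty$ with $d/n\to\infty$. There is a class of three generators, one of them the truth, over which the minimizer $\tilde g$ of this criterion satisfies $\Pr\{\EW(\tilde g)\ge1/8\}\to1$. Each generator has one shared noise variable, and its other noise variables affect at most two responses.
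\end{proposition}

All proofs are in Appendix~\ref{app}.

\section{Minimum-Distance Generative Regression}

\subsection{Mixed-Response Factor Model}

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The covariate $X\in[0,1]^p$ has an arbitrary law, and $p=0$ is allowed. The first assumption is the structural model of \citet{hwang}, which builds on \citet{schmidt}, restricted to smoothness at least one.

\begin{assumption}[Structural model]\label{as:model}
Let $F$ be the standard Gaussian or the Student-$t_\nu$ distribution function. There are i.i.d.\ variables $\epsilon_1,\dots,\epsilon_k\sim F$, independent of $X$, such that with $U_l=F(\epsilon_l)$,
\[
Y^c=f^c(X,\epsilon),\qquad Y^b=\mathbf 1\{f^b(X,U)\ge0\}.
\]
For $a\in\{b,c\}$, the map $f^a$ is a composition of layers $i=0,\dots,q_a$ of arbitrary widths. Each coordinate function in layer $i$ has at most $t_{a,i}$ arguments and H\"older norm at most $K$, of order $\beta_{a,i}\ge1$. The intermediate variables of $f^b$ range over fixed compact intervals. Those of $f^c$ range over $\R$, and in the norms for $f^c$ the supremum of the function itself is replaced by its absolute value at the origin. Finally,
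\begin{equation}\label{eq:margin}
\Pr\{|f_j^b(x,U)|\le t\}\le Kt\qquad\text{for all }j,\ x\text{ and }t>0.
\end{equation}
\end{assumption}

Set
\begin{equation}\label{eq:alpha}
\alpha=\min_{a,i}\frac{\beta_{a,i}}{t_{a,i}},\qquad T=\max_a\prod_it_{a,i}.
\end{equation}
Each structural function $f^a_j$ depends on at most $T$ inputs and is Lipschitz in them, with a constant determined by the model parameters.

\begin{assumption}[Few shared factors]\label{as:factor}
Apart from at most $\kappa$ shared variables, each $\epsilon_l$ enters at most $\Delta$ of the $d$ structural functions, where $\Delta\ge1$.
\end{assumption}

The factors are unobserved, and it is not known which responses read which inputs. If $k$ is fixed, Assumption~\ref{as:factor} holds automatically with $\kappa\ge k$. Throughout, we take $\kappa\ge3$ and write
\[
s=p+\kappa .
\]
A model with fewer factors is a submodel, so the upper bounds cover it. We write $Z\in(0,1)^\kappa$ for the shared coordinates of $U$, padded with unused variables if necessary. We write $P_{x,z}$ for the law of $Y$ given $X=x$ and $Z=z$.

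\subsection{Finite-Sample Estimator}

Partition $[0,1]^p$ into dyadic cubes of side $h$, and let $\bar x$ be the center of the cube containing $x$. Let $\G$ be a finite class of generators that depend on $x$ only through $\bar x$. For each ordered pair $g,g'\in\G$ and each center $\bar x$, fix a potential $\phi_{g,g'}(\bar x,\cdot)$ for $W(P_{g\mid\bar x},P_{g'\mid\bar x})$. These form a family $\mathcal C$ of at most $|\G|^2$ critics, chosen before the data are seen. The estimator is
\begin{equation}\label{eq:est}
\hat g\in\arg\min_{g\in\G}\hat D(g),\qquad
\hat D(g)=\max_{\phi\in\mathcal C}\Big|\frac1n\sum_{i=1}^n\big\{\phi(\bar X_i,Y_i)-P_{g\mid\bar X_i}\phi(\bar X_i,\cdot)\big\}\Big|.
\end{equation}
The restriction to $\mathcal C$ matters. If the responses are independent fair bits and $d\gg\log n$, then the empirical distribution itself stays at distance of order one from the truth.

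\section{Finite-Sample Theory}

\subsection{An Oracle Inequality}

The first result needs only concentration given the factors and continuity on average in the shared inputs. It does not use compositional structure.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $Z$ be uniform on $(0,1)^\kappa$ and independent of $X$, with $\kappa\ge3$, and let $Y\mid X,Z\sim P_{X,Z}$. Choose the dyadic $h\in[n^{-1/s},2n^{-1/s})$. Suppose that the following hold for some $v>0$, $\Lambda\ge1$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] Under each $P_{x,z}$, every 1-Lipschitz function is sub-Gaussian with variance proxy $v$.
\item[(b)] For each $t\in[h,1]$, there is a measurable $D_t$ such that $\sup_x\int D_t(x,z)\,dz\le\Lambda t^\gamma$ and
\[
W(P_{x,z},P_{x',z'})\le D_t(x,z)\quad\text{whenever }\|(x,z)-(x',z')\|_\infty\le t.
\]
\end{enumerate}
Then
\begin{equation}\label{eq:oracle}
\E\,\EW(\hat g)\le6\min_{g\in\G}\EW(g)+47\Lambda h^\gamma+4\sqrt{\frac{2v\log(2|\G|^2)}{n}}.
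\end{equation}
Without these conditions, and for any $h$,
\begin{equation}\label{eq:crude}
\E\,\EW(\hat g)\le3\min_{g\in\G}\EW(g)+2\sqrt{\frac{2\log(2|\G|^3)}{n}}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:crude} is the classical minimum-distance bound, and its last term vanishes only if $\log|\G|=o(n)$. In our model $v$ is of order $\Delta/d$, so for fixed $\Delta$ inequality \eqref{eq:oracle} tolerates $\log|\G|=o(nd)$. Condition (a) also covers dense dependence. If, given $(X,Z)$, the response is an $L$-Lipschitz function of a standard Gaussian vector in Euclidean norms, then Gaussian concentration gives $v=L^2/d$.

\subsection{Finite-Sample Bounds under Gaussian and Student-$t$ Structural Noise}

From now on, constants may depend on $p$, $\kappa$, $F$ and the depths, arities, smoothness indices, intervals and radius in Assumption~\ref{as:model}.

\begin{theorem}[Upper bounds]\label{thm:upper}
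There is a class $\G$, depending only on $n,d_c,d_b,\Delta$ and the model parameters, such that the estimator \eqref{eq:est} satisfies the following bounds uniformly under Assumptions~\ref{as:model} and \ref{as:factor}. For Gaussian noise,
\[
\E\,\EW(\hat g)\lesssim n^{-1/s}\sqrt{\log n}+\Big(\frac\Delta n\Big)^{\frac{\alpha}{2\alpha+1}}(\log n)^{T/4}+\sqrt{\frac{\Delta\log d}{n}}.
\]
For Student-$t_\nu$ noise with any $\nu>0$, and with $1/\alpha_\nu=1/\alpha+T/\nu$,
\[
\E\,\EW(\hat g)\lesssim n^{-\frac{\nu}{(\nu+1)s}}+\Big(\frac\Delta n\Big)^{\frac{\alpha_\nu}{2\alpha_\nu+1}}+\sqrt{\frac{\Delta\log d}{n}}.
\]
\end{theorem}

The three terms are the costs of exploring the shared inputs, estimating one structural function, and finding the dependence graph. The noise dimension $k$ is unrestricted.

\subsection{Minimax Lower Bounds}

Let $\Mn$ be the infimum, over all estimators of the conditional law, of the largest expected Wasserstein error under Assumptions~\ref{as:model} and \ref{as:factor}.

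\begin{assumption}[Size of the model]\label{as:rich}
We have $d_c,d_b\ge d/4$, $t_{b,0},t_{c,0}\ge3$ and $\Delta\ge6$. The intermediate intervals of $f^b$ contain $[-2,2]$, and $K$ exceeds a constant that depends only on $F$ and the smoothness indices.
\end{assumption}

The first term in Theorem~\ref{thm:upper} makes no use of higher smoothness, nor of the fact that each response reads few shared inputs. The next result shows that this cannot be improved by exploiting them.

\begin{theorem}[Cost of the shared inputs]\label{thm:lower}
Suppose Assumption~\ref{as:rich} holds, with either noise family. There are $c,C>0$, depending only on $s$, such that for every integer $r\ge1$,
\[
\log d\ge Crn^{1/(rs)}\quad\Longrightarrow\quad\Mn\ge c\,8^{-rs}\,n^{-1/s}.
\]
The bound holds over a submodel with a known dependence graph. In that submodel, every structural function has at most three arguments, and its derivatives of each order are bounded independently of $n$ and $d$.
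\end{theorem}

The construction divides a box of shared inputs into about $n$ cells and attaches one unknown bit to each cell. An observation from outside a cell has exactly the same law for both values of that bit. Inside the cell, changing the bit moves the response law by at least $c\,8^{-rs}n^{-1/s}$. The abrupt transitions between cells come from thresholding. They are compatible with \eqref{eq:margin} because that probability averages over the shared noise.

\begin{proposition}[Cost of the unknown graph]\label{prop:graph}
Suppose Assumption~\ref{as:rich} holds. For every $b>0$, there is $c_b>0$ such that $\Mn\ge c_b$ whenever $\log d\ge bn$ and $n$ is sufficiently large.
\end{proposition}

\subsection{High-Dimensional Consistency and Minimax Rates}

\begin{corollary}[Consistency threshold and minimax rate]\label{cor:main}
Fix $p$, $\kappa\ge3$, $\Delta$ and the other model parameters. Let $d=d_n$, and suppose Assumption~\ref{as:rich} holds.
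\begin{enumerate}
\item[(i)] Under either noise family, $\Mn\to0$ if and only if $\log d_n=o(n)$.
\end{enumerate}
Suppose further that the noise is Gaussian and $s>2+1/\alpha$.
\begin{enumerate}
\item[(ii)] If $n^b\le\log d_n\le n^{1-2/s}$ for some fixed $b>0$, then for large $n$, with constants that may also depend on $b$ and $\Delta$,
\[
n^{-1/s}\lesssim\Mn\lesssim n^{-1/s}\sqrt{\log n}.
\]
\item[(iii)] If $\log d_n/\log n\to\infty$ and $\log d_n\le n^{1-2/s}$, then $\Mn=n^{-1/s+o(1)}$.
\item[(iv)] If $d_n$ is bounded, then $\Mn=O\big(n^{-\alpha/(2\alpha+1)}(\log n)^{T/4}\big)$, which is polynomially smaller.
\end{enumerate}
\end{corollary}

\section{Discussion}

With few shared factors and sparse residual dependence, the joint conditional law of mixed-type responses can be learned from a sample that is only logarithmic in their number. In the range of Corollary~\ref{cor:main}(iii), covariates and shared factors enter the exponent in the same way, and the remaining noise variables do not enter it at all. Smoothness and sparsity of the individual responses, which determine the rates of \citet{hwang} in energy distance, no longer determine the rate for the joint law.

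These results are statistical. Computing \eqref{eq:est} requires an exhaustive search, and we claim no efficient algorithm; computational lower bounds are known for other simple generators \citep{chenli}. The exact exponent remains open for $\kappa\le2$, for Student-$t$ noise, for $s\le2+1/\alpha$, and when $d$ is a fixed power of $n$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $Z$ be uniform on $[0,1]$ and put $A=(nd)^{-1/4}$. Under the truth, every continuous coordinate equals $Z$, and the binary coordinates are independent fair bits. Under $g_\pm$, every continuous coordinate equals $Z\pm A$, and the binary block consists of $d_b/2$ independent fair bits, each written twice. The bits are independent of $Z$ in all three cases. The 1-Lipschitz function $d^{-1}\sum_j|y^b_{2j-1}-y^b_{2j}|$ shows that $\EW(g_\pm)\ge1/8$.

Under each generator, the normalized Hamming distance to any fixed binary vector has mean $1/2$ and variance at most $1/(2d_b)$. Since $|\rho''|\le2$, replacing this distance by $1/2$ changes the criterion by $O(1/d)$, uniformly in the data. Up to that error and a common constant, the criterion of the generator with shift $a\in\{0,\pm A\}$ is $(1-\omega)L_n(a)$, where
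\[
L_n(a)=\frac1n\sum_{i=1}^n\int_0^1\rho\big(\tfrac12+(z+a-Z_i)^2\big)\,dz.
\]
We have $|L_n''|\le C$. Also, $L_n'(0)$ is the average of the centered, nondegenerate variables $\rho(\frac12+(1-Z_i)^2)-\rho(\frac12+Z_i^2)$. One of $g_\pm$ is therefore strictly preferred to the truth whenever $|L_n'(0)|>C\{A+1/(dA)\}$. The right side is $o(n^{-1/2})$, so the central limit theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Write $P_{Y\mid x}=\int P_{x,z}\,dz$. By (b) and the convexity of $W$,
\begin{equation}\label{eq:center}
W(P_{Y\mid x},P_{Y\mid\bar x})\le\Lambda h^\gamma.
\end{equation}

\paragraph{Step 1: reduction to a uniform deviation.}
Define
\[
W_n(g)=\frac1n\sum_iW(P_{g\mid\bar X_i},P_{Y\mid\bar X_i}),\qquad
\Xi=\max_{\phi\in\mathcal C}\Big|\frac1n\sum_i\big\{\phi(\bar X_i,Y_i)-P_{Y\mid\bar X_i}\phi(\bar X_i,\cdot)\big\}\Big|.
\]
For any $g\in\G$, the critic $\phi_{\hat g,g}$ gives
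\[
\frac1n\sum_iW(P_{\hat g\mid\bar X_i},P_{g\mid\bar X_i})\le\hat D(\hat g)+\hat D(g)\le2\hat D(g)\le2W_n(g)+2\Xi.
\]
Hence $W_n(\hat g)\le3W_n(g)+2\Xi$. By \eqref{eq:center}, $\E W_n(g)\le\EW(g)+\Lambda h^\gamma$.

For a center $a$, let $p_a=\Pr(\bar X=a)$, and let $n_a$ count the observations with $\bar X_i=a$. Chebyshev's inequality gives $p_a\Pr(n_a<np_a/2)\le4/n$. Since $W\le1$ and there are $h^{-p}$ centers,
\begin{equation}\label{eq:reduce}
\E\,\EW(\hat g)\le\Lambda h^\gamma+2\E W_n(\hat g)+\frac{4}{nh^p}\le6\EW(g)+11\Lambda h^\gamma+4\E\Xi.
\end{equation}
The last step uses $(nh^p)^{-1}\le h^\kappa\le\Lambda h^\gamma$.

We split $\Xi\le\Xi_1+\Xi_2+\Xi_3$, where
\begin{gather*}
\Xi_1=\max_{\phi\in\mathcal C}\Big|\frac1n\sum_i\big\{\phi(\bar X_i,Y_i)-P_{X_i,Z_i}\phi(\bar X_i,\cdot)\big\}\Big|,\qquad
\Xi_2=\frac1n\sum_iW(P_{X_i,Z_i},P_{\bar X_i,Z_i}),\\
\Xi_3=\sum_{a:\,n_a>0}\frac{n_a}{n}\,W\Big(\frac1{n_a}\sum_{i:\bar X_i=a}P_{a,Z_i},\ P_{Y\mid a}\Big).
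\end{gather*}
Condition (b) gives $\E\Xi_2\le\Lambda h^\gamma$.

\paragraph{Step 2: local noise.}
Condition on all $(X_i,Z_i)$. By (a), each average in $\Xi_1$ is centered and sub-Gaussian with variance proxy $v/n$. The maximal inequality for sub-Gaussian variables gives $\E\Xi_1\le\{2v\log(2|\G|^2)/n\}^{1/2}$.

\paragraph{Step 3: shared noise.}
Condition on the covariates and fix $a$ with $m=n_a>0$. The factors in this cube are i.i.d.\ uniform. Call them $Z_1,\dots,Z_m$, and let $\lambda_m$ be their empirical measure. For a 1-Lipschitz $\phi$, set $u(z)=P_{a,z}\phi$. Let $u_R$ be the average of $u$ over a dyadic cube $R\subset(0,1)^\kappa$, whose volume we denote by $|R|$.

If $R$ has side $t\ge h$ and $z\in R$, then $|u(z)-u_R|\le D_t(a,z)$. If $R$ has side $2^{-l}\ge h$ and parent $R^+$, it follows that
\[
|u_R-u_{R^+}|\le|R|^{-1}\int_RD_{2^{1-l}}(a,z)\,dz.
\]
Moreover, $\sum_R|R|(u_R-u_{R^+})=0$ when the sum runs over one level. Write $h=2^{-L}$ and telescope over the levels:
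\[
\Big|\frac1m\sum_{i=1}^mu(Z_i)-\int u\Big|\le\frac1m\sum_{i=1}^mD_h(a,Z_i)+\sum_{l=1}^L\ \sum_{R\text{ of side }2^{-l}}\frac{\big|\lambda_m(R)-|R|\big|}{|R|}\int_RD_{2^{1-l}}(a,z)\,dz.
\]
The right side does not involve $\phi$, so it bounds the Wasserstein distance in $\Xi_3$. Since $\E|\lambda_m(R)-|R||\le(|R|/m)^{1/2}$ and $\kappa/2-\gamma\ge1/2$, its expectation is at most
\[
\Lambda h^\gamma+\frac{2\Lambda}{\sqrt m}\sum_{l=1}^L2^{l(\kappa/2-\gamma)}\le\Lambda h^\gamma\Big(1+\frac{7}{\sqrt{mh^\kappa}}\Big).
\]
By Cauchy--Schwarz, $\sum_a\sqrt{n_a}/n\le(nh^p)^{-1/2}$. As $nh^s\ge1$, we obtain $\E\Xi_3\le8\Lambda h^\gamma$. Substituting the three bounds into \eqref{eq:reduce} proves \eqref{eq:oracle}.

\paragraph{Step 4: the classical bound.}
Define $D(g)$ by replacing the sample average in \eqref{eq:est} by its expectation. Then $D(g)\le\EW(g)$, and $\E_XW(P_{\hat g\mid X},P_{g\mid X})\le D(\hat g)+D(g)$. Hence
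\[
\EW(\hat g)\le3\EW(g)+2\max_{g'\in\G}|\hat D(g')-D(g')|.
\]
The maximum is bounded by the largest deviation among at most $|\G|^3$ averages of independent variables in $[-1,1]$. Hoeffding's lemma and the maximal inequality give \eqref{eq:crude}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

After deleting or adding unused noise variables, we may take $k=Td+\kappa$.

\paragraph{Condition (a).}
Fix $(x,z)$. Suppose a local noise variable enters $\Delta_l\le\Delta$ responses. Changing it changes a 1-Lipschitz function of $Y$ by at most $\Delta_l/d$. Since $\sum_l\Delta_l\le Td$, the bounded-differences inequality \citep{mcdiarmid} gives the variance proxy
\[
\frac14\sum_l(\Delta_l/d)^2\le\frac{T\Delta}{4d}=:v.
\]

\paragraph{Condition (b).}
Couple $P_{x,z}$ and $P_{x',z'}$ through the same local noise, and suppose $\|(x,z)-(x',z')\|_\infty\le t$. A binary coordinate can change only if $|f^b_j(x,U)|\le Ct$. By \eqref{eq:margin}, the probability of this event, integrated over $z$, is $O(t)$.

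A continuous coordinate changes by at most $Ct+C\sum_{l\le\kappa}o_t(z_l)$, where
\[
o_t(w)=\sup\{|F^{-1}(w')-F^{-1}(w)|:\ w'\in(0,1),\ |w'-w|\le t\}.
\]
Let $t\le q\le1/4$. On $[2q,1-2q]$ we have $o_t(w)\le F^{-1}(w+t)-F^{-1}(w-t)$. Integrating this difference gives
\[
\int_0^1\min\{o_t(w),1\}\,dw\le4q+4tF^{-1}(1-q).
\]
Take $q=t$ for Gaussian noise and $q=t^{\nu/(\nu+1)}$ for Student-$t_\nu$ noise. When this choice exceeds $1/4$, use the trivial bound 1. None of these bounds depends on $(x',z')$. Thus (b) holds for all $t\in[1/n,1]$, with
\[
(\Lambda,\gamma)=(C\sqrt{\log n},\,1)\qquad\text{and}\qquad(\Lambda,\gamma)=\big(C,\,\nu/(\nu+1)\big),
\]
respectively.

\paragraph{The generator class.}
For $\eta\in(0,1/2)$, choose $B\ge1$ with $\Pr(|\epsilon_1|>B)\le\eta$. We can take $B\lesssim\sqrt{\log(1/\eta)}$ for Gaussian noise and $B\lesssim\eta^{-1/\nu}$ for Student-$t_\nu$ noise. On inputs bounded by $B$, all intermediate values of $f^c$ are bounded by $CB$, because the components are Lipschitz and bounded at the origin.

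A $\beta$-H\"older ball on $[0,1]^t$ has an $\eta$-net in supremum norm with log-cardinality $O(\eta^{-t/\beta})$ \citep{kolmogorov}. Cover the relevant domain of a component by $O(B^T)$ unit cubes. On each cube, subtract the value at a corner and discretize that value separately. Each class of components then has an $\eta$-net, which we take inside the class, with log-cardinality
\[
O\big(B^T\{\eta^{-1/\alpha}+\log(B/\eta)\}\big)=O(B^T\eta^{-1/\alpha}).
\]

Each structural function unfolds into a tree of boundedly many components with at most $T$ leaves. Let $\G$ consist of all generators in which each output separately chooses such a tree of net elements and assigns inputs to its leaves. The covariate inputs are the coordinates of $\bar x$. Continuous outputs receive the noise inputs $F^{-1}(\xi_l)$ clipped to $[-B,B]$. Binary outputs receive $\xi_l$ and are thresholded at zero. Then
\begin{equation}\label{eq:entropy}
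\log|\G|\lesssim d\,(B^T\eta^{-1/\alpha}+\log d).
\end{equation}

Choose the true trees and inputs together with the nearest net elements, and couple $\xi=U$. Clipping affects a given output with probability at most $T\eta$. Otherwise, its structural function at $\bar x$ is approximated within $C\eta$, because all components are Lipschitz. By \eqref{eq:margin}, each binary output is wrong with probability $O(\eta)$. Together with \eqref{eq:center}, this gives
\begin{equation}\label{eq:approx}
\min_{g\in\G}\EW(g)\lesssim\eta+\Lambda h^\gamma.
\end{equation}

Theorem~\ref{thm:oracle} now yields
\[
\E\,\EW(\hat g)\lesssim\Lambda n^{-\gamma/s}+\eta+\sqrt{\Delta B^T\eta^{-1/\alpha}/n}+\sqrt{\Delta\log d/n}.
\]
Take $\eta=(\Delta/n)^{\alpha/(2\alpha+1)}$ for Gaussian noise, and replace $\alpha$ by $\alpha_\nu$ for Student-$t_\nu$ noise. If this value is at least $1/2$, the claim already follows from $W\le1$. \qed

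\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, $c$ and $C$ depend only on $s$. Let $X$ be uniform, and set
\[
M=\lceil n^{1/s}\rceil,\qquad\delta=\frac1{4M},\qquad v_m=\frac14+\Big(m-\frac12\Big)\delta\quad(m\in[M]).
\]
Define
\[
V(x,z)=\Big(z_1,\dots,z_\kappa,\frac{x_1+z_1}2,\dots,\frac{x_p+z_1}2\Big).
\]
The vector $V=V(X,Z)$ has density $2^p$ on $[1/4,1/2]^s$. Given $X$, each coordinate of $V$ has a density bounded by 2. For $a\in[M]^s$, put $v_a=(v_{a_1},\dots,v_{a_s})$, and call $\{\|V-v_a\|_\infty\le\delta/2\}$ the cell $a$. Its probability is $2^p\delta^s\le1/(2n)$. We construct one law for each $\theta\in\{0,1\}^{[M]^s}$.

\paragraph{Step 1: encoding $\theta$.}
Let $\ell=r\lceil M^{1/r}\rceil$. Since $\binom\ell r\ge(\ell/r)^r\ge M$, there are distinct $r$-element sets $I_1,\dots,I_M\subset[\ell]$. Let $\Omega=\{0,1\}^{s\times\ell}$, and let $|u|$ be the number of ones in $u\in\Omega$.

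An \emph{$(i,m)$-cube} is a subset of $\Omega$ obtained by letting the bits $u_{il}$, $l\in I_m$, vary and fixing all other bits. For $a\in[M]^s$, an \emph{$a$-cube} is obtained by letting the bits $u_{il}$, $l\in I_{a_i}$, vary for every $i$. The $a$-cubes partition $\Omega$. For each $i$, an $a$-cube is a disjoint union of $2^{r(s-1)}$ cubes of type $(i,a_i)$.

We work in the group $\mathbb T=\R/\mathbb Z$. For $O:\Omega\to\mathbb T$ and $R\subset\Omega$, write $O[R]=\sum_{u\in R}(-1)^{|u|}O(u)$. Define
\[
\chi_a(u)=\frac12\prod_{i=1}^s\prod_{l\in I_{a_i}}u_{il},\qquad\chi^\theta=\sum_a\theta_a\chi_a .
\]
If $m\ne a_i$, then $I_m$ has an element outside $I_{a_i}$, and $\chi_a$ does not depend on the corresponding bit of row $i$. Thus
\begin{equation}\label{eq:vanish}
\chi_a[R]=0\quad\text{for every $(i,m)$-cube $R$ with $m\ne a_i$.}
\end{equation}
On an $a$-cube, $\chi_a$ is nonzero at exactly one point. Combining this with \eqref{eq:vanish} for the other indices gives
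\begin{equation}\label{eq:decode}
\chi^\theta[R]=\theta_a/2\quad\text{in $\mathbb T$, for every $a$-cube $R$.}
\end{equation}

\paragraph{Step 2: a circuit.}
We build a linear circuit over $\mathbb T$ with inputs $O_i(u)$, for $i\in[s]$ and $u\in\Omega$. A gate either copies one wire or forms a signed sum of two wires.
\begin{itemize}
\item Each input is followed by a chain of $M+1$ copies.
\item For each $u$, a chain of additions computes $\sum_iO_i(u)$ from the last copies. Its output is the \emph{sum terminal} of $u$.
\item For each $i$, $m$ and each $(i,m)$-cube $R$, a chain of signed additions computes $O_i[R]$ from the $m$th copies. Its output is a \emph{switch terminal} of type $(i,m)$.
\item Each switch terminal is followed by a chain of $N=64J^2$ copies, called its \emph{probes}, where $J=s2^{r(s-1)}$.
\end{itemize}
Each wire leaves at most one gate and enters at most two. There are at most $CMN|\Omega|$ wires.

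\paragraph{Step 3: the responses.}
Give each wire $w$ its own noise variable $U_w$, viewed as a uniform element of $\mathbb T$. These variables are independent, so they do not obey the gate equations. For a gate $e$, let the angle $A_e$ be the noise on its output minus the result of applying the gate to the noise on its inputs. For $u\in\Omega$ with sum terminal $w$, let $A_u=U_w+\chi^\theta(u)$.

Each of these angles $A$ produces two continuous responses, $\cos2\pi A$ and $\sin2\pi A$. Each probe $w$ of a terminal of type $(i,m)$ produces the binary response
\begin{equation}\label{eq:switch}
Y_w=\mathbf 1\Big\{\frac\delta2\cos(2\pi U_w)-(V_i-v_m)\ge0\Big\}.
\end{equation}

The circuit produces at most $d_0=CMN|\Omega|$ responses of each type, and $\log d_0\le Crn^{1/(rs)}$. The hypothesis therefore ensures $d\ge8\max\{d_0,\kappa\}$. Use $\lfloor d/(8d_0)\rfloor$ replicas of the circuit, with independent wire noise and the same $(\theta,X,Z)$. For each $l\le\kappa$, add $\lfloor d/(8\kappa)\rfloor$ continuous responses equal to $Z_l$. Give all remaining responses the constant structural function 1. There is room for this because $d_c,d_b\ge d/4$.

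Every structural function has at most three arguments. Its derivatives of each order are uniformly bounded, since this is true of $F$. We compute these functions in the first layer and use identity maps in the later layers. Each wire variable enters at most six responses. The score in \eqref{eq:switch} lies in $[-2,2]$. It satisfies \eqref{eq:margin} with constant 4, because $V_i$ has density at most 2 given $X$ and $U_w$. Hence all these laws belong to the model.

\paragraph{Step 4: outside cell $a$, the bit $\theta_a$ is hidden.}
Fix $(x,z)$ with $|V_i-v_{a_i}|>\delta/2$ for some $i$. Evaluate the circuit on the input $O_i=\chi_a$, with $O_{i'}=0$ for $i'\ne i$. In every replica, add the value of each wire $w$ to $U_w$. This translation preserves the law of the noise, and it has the following effects.
\begin{itemize}
\item Every gate angle is unchanged.
\item Each $A_u$ increases by $\chi_a(u)$. As $2\chi_a=0$, this is the same as flipping $\theta_a$.
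\item By \eqref{eq:vanish}, only probes of type $(i,a_i)$ can move. At this $(x,z)$, their responses \eqref{eq:switch} do not depend on $U_w$.
\end{itemize}
Thus $P_{x,z}$ is unchanged when $\theta_a$ is flipped. With probability at least $1/2$, no observation falls in cell $a$. Samples from two parameters that differ only in $\theta_a$ can therefore be coupled to coincide with probability at least $1/2$.

\paragraph{Step 5: inside cell $a$, a Lipschitz statistic recovers $\theta_a$.}
Fix a replica and an $a$-cube $R$. Let $\mathcal S(R)$ be the set of switch terminals of the $(i,a_i)$-cubes contained in $R$, over all $i\in[s]$. It has $J$ elements.

The gates leading to a terminal form a tree. The noise on a terminal is therefore the value that the circuit computes from the noise on its inputs, plus a signed sum of the angles of those gates. Consider
\[
\sum_{u\in R}(-1)^{|u|}A_u-\sum_{\tau\in\mathcal S(R)}U_\tau.
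\]
The input noise contributes $\sum_iO_i[R]$ to both sums, so it cancels. By \eqref{eq:decode},
\begin{equation}\label{eq:check}
\sum_e\lambda_eA_e-\sum_{\tau\in\mathcal S(R)}U_\tau=\frac{\theta_a}2\quad\text{in }\mathbb T.
\end{equation}
Here $e$ ranges over the points of $R$ and over the gates leading to their sum terminals or to $\mathcal S(R)$. The integers $\lambda_e$ do not depend on $\theta$. They satisfy $|\lambda_e|\le2$, because a gate leads to at most one sum terminal and at most one member of $\mathcal S(R)$.

Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc, which is 1-Lipschitz. For $y\in\mathcal Y$, let $\zeta_e=\Pi(y_{e,1}+\mathrm iy_{e,2})$, where $y_{e,1},y_{e,2}$ are the coordinates produced by the angle $A_e$. Under the model, $\zeta_e=e^{2\pi\mathrm iA_e}$. Suppose the terminal $\tau$ has probes $w_1,\dots,w_N$, which leave the copy gates $e_1,\dots,e_N$. Define
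\[
S_\tau(y)=\Pi\Big(\frac4N\sum_{l=1}^Ny_{w_l}\,\overline{\zeta_{e_1}\cdots\zeta_{e_l}}\Big),\qquad
\Gamma_R(y)=\operatorname{Re}\Big(\prod_e\zeta_e^{\lambda_e}\prod_{\tau\in\mathcal S(R)}\overline{S_\tau}\Big),
\]
where a negative power denotes the corresponding power of the conjugate.

Fix $(x,z)$ with $\|V-v_a\|_\infty\le\delta/4$. For $\tau$ of type $(i,a_i)$, put $t=2(V_i-v_{a_i})/\delta\in[-1/2,1/2]$. Given $U_\tau$, the summands in $S_\tau(Y)$ are the independent variables
\[
\mathbf 1\{\cos2\pi U_{w_l}\ge t\}\,e^{-2\pi\mathrm i(U_{w_l}-U_\tau)}.
\]
They have modulus at most one and mean $e^{2\pi\mathrm iU_\tau}\sqrt{1-t^2}/\pi$. Since $4\sqrt{1-t^2}/\pi>1$, the projection of four times this mean is $e^{2\pi\mathrm iU_\tau}$. Hence $\E|S_\tau-e^{2\pi\mathrm iU_\tau}|\le4/\sqrt N$, and \eqref{eq:check} gives
\begin{equation}\label{eq:signal}
\big|P_{x,z}\Gamma_R-(-1)^{\theta_a}\big|\le\frac{4J}{\sqrt N}=\frac12.
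\end{equation}

Let $\Gamma_a$ be the average of $\Gamma_R$ over all $a$-cubes in all replicas. All factors in $\Gamma_R$ lie in the unit disc, and the probe gates do not occur in \eqref{eq:check}. Changing one coordinate of $y$ by an amount $b$ thus changes $\Gamma_R$ by at most $\min\{4b,2\}\le4\min\{b,1\}$. For fixed $a$, different $a$-cubes and different replicas use disjoint coordinates. The Lipschitz constant of $\Gamma_a$ is therefore at most
\[
\frac{4d}{\lfloor d/(8d_0)\rfloor\,|\Omega|\,2^{-rs}}\le CMN2^{rs}\le CM8^{rs}.
\]

\paragraph{Step 6: summing over cells.}
Let $\hat z_l(y)$ be the average of the coordinates reserved for $Z_l$, each clipped to $[0,1]$. Then $\hat z_l$ is $16\kappa$-Lipschitz, and $\hat z(Y)=Z$. Define
\[
\psi_a(x,y)=\Big(1-\frac4\delta\big\|V(x,\hat z(y))-v_a\big\|_\infty\Big)_+,\qquad\phi_a(x,y)=\psi_a(x,y)\,\Gamma_a(y).
\]
Each $\phi_a(x,\cdot)$ is $L_0$-Lipschitz with $L_0=CM8^{rs}$, and at any point at most one of these functions is nonzero. Every signed sum $\sum_a\pm\phi_a(x,\cdot)$ is thus $2L_0$-Lipschitz.

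For an estimator $\hat P$, put $\hat T_a=\E_X\hat P_X\phi_a(X,\cdot)$, and let $T_a(\theta)=\E_\theta\phi_a(X,Y)$. By duality,
\[
\E_XW(\hat P_X,P_{Y\mid X})\ge\frac1{2L_0}\sum_a|\hat T_a-T_a(\theta)|.
\]
Inequality \eqref{eq:signal} gives $(-1)^{\theta_a}T_a(\theta)\ge\mu/2$, where
\[
\mu=\E\psi_a(X,Y)=\frac{2^p(\delta/2)^s}{s+1}\ge cM^{-s}.
\]
Flipping $\theta_a$ therefore changes $T_a$ by at least $\mu$.

We finish as in Assouad's lemma \citep{tsybakov}. By the coupling in Step 4, the two expected errors in estimating $T_a$, before and after the flip, sum to at least $\mu/2$. Averaging over a uniform $\theta$ and summing over $a$ gives
\[
\Mn\ge\frac{M^s\mu}{8L_0}\ge c\,8^{-rs}n^{-1/s}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:graph}}

Choose $q\in(0,1/4)$ with $H(2q)<b/2$, where $H$ is the binary entropy in nats. Let $N=\lfloor d_b/2\rfloor$, and let $\mathcal M$ be a uniformly random perfect matching of $2N$ binary coordinates. Both members of the $l$th pair equal $\mathbf 1\{q-U_l\ge0\}$, and all other responses are constant. Each resulting law $P_{\mathcal M}$ belongs to the model.

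The sample assigns a column in $\{0,1\}^n$ to each of the $2N$ coordinates. Let $D$ be the number of distinct columns. At most $e^{nH(2q)}$ columns have at most $2qn$ ones, so
\[
\E D\le e^{nH(2q)}+N\Pr\{\mathrm{Bin}(n,q)>2qn\}=o(N).
\]
All matchings that pair equal columns have the same likelihood, so the posterior is uniform on them. Let $\mathcal M'$ be a conditionally independent draw from the posterior. A pair of $\mathcal M$ whose column occurs $2m$ times belongs to $\mathcal M'$ with probability $1/(2m-1)\le1/m$. Thus $\E|\mathcal M\cap\mathcal M'|\le\E D$.

The 1-Lipschitz function $d^{-1}\sum_{\{j,j'\}\in\mathcal M}|y_j-y_{j'}|$ gives
\[
W(P_{\mathcal M},P_{\mathcal M'})\ge2q(1-q)\,|\mathcal M\setminus\mathcal M'|/d.
\]
Any estimator has the same expected error against $P_{\mathcal M}$ as against $P_{\mathcal M'}$. By the triangle inequality, this error is at least $q(1-q)(N-\E D)/d$, which is bounded away from zero. \qed

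\subsection{Proof of Corollary~\ref{cor:main}}

Sufficiency in (i) follows from Theorem~\ref{thm:upper}. If $\log d_n\ne o(n)$, then Proposition~\ref{prop:graph} applies along a subsequence.

The condition $s>2+1/\alpha$ is equivalent to $\alpha/(2\alpha+1)>1/s$. Theorem~\ref{thm:upper} therefore gives the upper bounds in (ii) and (iii). For the lower bound in (ii), apply Theorem~\ref{thm:lower} with a fixed $r>1/(bs)$.

For the lower bound in (iii), fix $b'>0$ and take $r=\lceil b'\log n\rceil$. Then $rn^{1/(rs)}=O(\log n)$, so the hypothesis of Theorem~\ref{thm:lower} holds for large $n$. It gives $\Mn\gtrsim n^{-1/s-b's\log8}$, and $b'$ is arbitrary.

For (iv), take a dyadic $h\in[1/n,2/n)$ and $\eta=n^{-\alpha/(2\alpha+1)}$. Substitute \eqref{eq:entropy} and \eqref{eq:approx} into \eqref{eq:crude}. \qed

\begin{thebibliography}{99}
\small

\bibitem[Applebaum et~al.(2006)]{applebaum}
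Applebaum, B., Ishai, Y., and Kushilevitz, E. (2006). Cryptography in $\mathrm{NC}^0$. \emph{SIAM Journal on Computing}, 36.

\bibitem[Bai et~al.(2019)]{bai}
Bai, Y., Ma, T., and Risteski, A. (2019). Approximability of discriminators implies diversity in GANs. In \emph{ICLR}.

\bibitem[Chai et~al.(2026)]{chai}
Chai, J., Fan, J., and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

\bibitem[Chamberlain and Rothschild(1983)]{chamberlain}
Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51.

\bibitem[Chen et~al.(2026)]{chenguo}
Chen, J., Guo, Z., and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

\bibitem[Chen et~al.(2025)]{chenxu}
Chen, M., Xu, R., Xu, Y., and Zhang, R. (2025). Diffusion factor models: Generating high-dimensional returns with factor structure. arXiv:2504.06566.

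\bibitem[Chen et~al.(2022)]{chenli}
Chen, S., Li, J., and Li, Y. (2022). Learning (very) simple generative models is hard. arXiv:2205.16003.

\bibitem[Chor et~al.(1998)]{chor}
Chor, B., Goldreich, O., Kushilevitz, E., and Sudan, M. (1998). Private information retrieval. \emph{Journal of the ACM}, 45.

\bibitem[Cui et~al.(2024)]{cui}
Cui, T., Liu, S., and Tong, X.~T. (2024). Stein's method for marginals on large graphical models. arXiv:2410.11771.

\bibitem[Dudley(1969)]{dudley}
Dudley, R.~M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40.

\bibitem[Fan et~al.(2013)]{fan}
Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society, Series B}, 75.

\bibitem[Gertner et~al.(2000)]{gertner}
Gertner, Y., Ishai, Y., Kushilevitz, E., and Malkin, T. (2000). Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences}, 60.

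\bibitem[Huang et~al.(2026)]{huang}
Huang, J., Xu, G., and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.

\bibitem[Hwang et~al.(2026)]{hwang}
Hwang, S., Tan, K.~M., and Zhu, J. (2026). Mixed engression: Distributional regression for multivariate mixed-type responses. arXiv:2610.32850.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14.

\bibitem[Kunkel et~al.(2026)]{kunkel}
Kunkel, L., Trabs, M., and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

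\bibitem[Ornstein and Weiss(1990)]{ornstein}
Ornstein, D.~S. and Weiss, B. (1990). How sampling reveals a process. \emph{Annals of Probability}, 18.

\bibitem[Park et~al.(2026)]{park}
Park, S., Moon, K.-S., and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

\bibitem[Ramdas et~al.(2015)]{ramdas}
Ramdas, A., Reddi, S.~J., P\'oczos, B., Singh, A., and Wasserman, L. (2015). On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. In \emph{AAAI}.

\bibitem[Reed(1954)]{reed}
Reed, I.~S. (1954). A class of multiple-error-correcting codes and the decoding scheme. \emph{Transactions of the IRE Professional Group on Information Theory}, 4.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48.

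\bibitem[Schreuder et~al.(2020)]{schreuder}
Schreuder, N., Brunel, V.-E., and Dalalyan, A. (2020). Statistical guarantees for generative models without domination. arXiv:2010.09237.

\bibitem[Shen and Meinshausen(2025)]{shen}
Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. \emph{Journal of the Royal Statistical Society, Series B}, 87.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Villani(2009)]{villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Yatracos(1985)]{yatracos}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13.

\end{thebibliography}

\end{document}
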